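# A lower bound for learning simple deterministic languages under continuous occurrence distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** Simple deterministic languages can be identified exactly, with high probability, from random examples and membership queries if the learner is told the grammar size $n$ and the least occurring probability $d$ of a rule. The cost is polynomial in $n$, $1/d$ and the example length. Tajima and Kotani proposed to withhold $d$ and to assume that consecutive rule probabilities differ by a factor less than 2. We show that this assumption cannot take the place of $d$, even if $n$ is the exact number of rules of a minimum grammar with at most two nonterminals on each right-hand side. There are targets over two letters with $d=1$ on which every exact learner for this setting needs $2^{n/4-3}$ membership queries, however many examples it draws. A PAC learner needs either that many queries or $\Omega(\varepsilon^{-1}\log\delta^{-1})$ examples. If the factor 2 is replaced by $r\in(1,2]$, the query complexity of exact learning is $r^{\Theta(n)}$ up to polynomial factors.

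## 1 Introduction

Ishizaka[7] showed that simple deterministic languages are learnable from membership queries and equivalence queries with context-free hypotheses. Tajima et al.[11] showed that membership queries suffice, with simple deterministic hypotheses, if the learner has a sample in which every rule is used. Random examples supply such a sample, and the minimum occurring probability $d$ of the rules tells the learner how many to draw. To avoid disclosing $d$, Tajima and Kotani[10] introduced *continuous occurrence* distributions, under which the rule probabilities have no gap of a factor 2. Their learner is told the number $n$ of rules, and it doubles its sample as long as its set of candidate rules grows. Tajima and Kikui[9] later gave another positive result for a special distribution.

However, the guarantee stated in [10] is only approximate, whereas a learner that knows $d$ identifies the target exactly. In this paper, we show that an efficient learner cannot avoid this loss. We construct a minimum grammar and a distribution under which *every example uses every rule*. A learner that is told $d=1$ needs one example and polynomially many queries. An exact learner that is promised only continuous occurrence and minimality needs $2^{n/4-3}$ queries on the same input. A PAC learner can avoid these queries only by drawing $\Omega(\varepsilon^{-1}\log\delta^{-1})$ examples, and that many examples suffice without the continuity promise. We also determine how far the promise must be strengthened: polynomially many queries suffice for exact learning just when the factor 2 is reduced to $1+O((\log n)/n)$.

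The classical exponential lower bound for automata of known size (Angluin[1]) hides a transition from the learner. It disappears once the examples use every transition, because the learner can count the transitions it has found. Likewise, a minimal automaton can be distinguished from all inequivalent automata of no greater size by polynomially many tests (Vasilevskii[12], Chow[6]). Our construction shows that both facts fail when a rule may have two nonterminals on its right-hand side. To our knowledge, neither this failure nor a lower bound for the setting of [10] has been shown before.

## 2 Preliminaries

The empty word is written $\sigma$. For a language $K$ and a word $x$, let $x^{-1}K=\{y\mid xy\in K\}$. If $K\ne\emptyset$, let $\|K\|$ be the length of a shortest word of $K$.

A *simple deterministic grammar* (SDG) $G=(N,\Sigma,P,S)$ has rules $A\to c\beta$ with $A\in N$, $c\in\Sigma$, $\beta\in N^*$ and $|\beta|\le2$. For each $A$ and $c$ there is at most one such rule, the *$c$-rule* of $A$. If the bound on $|\beta|$ is dropped, we speak of a *wide grammar*. We write $L_G(\alpha)$ for the language derived from $\alpha\in N^*$, and $L(G)=L_G(S)$. In both kinds of grammar, leftmost derivations are unique and every $L_G(\alpha)$ is prefix-free[8].

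The *size* of an SDG is $|P|$, as in [10]. An SDG is *minimum* if no smaller SDG generates its language. We assume that nonterminals and rules used in no derivation of a word have been removed.

Let $G_t$ be the target grammar, $L_t=L(G_t)$, and $D$ a distribution on $\Sigma^*$. An *example* is a word drawn from $D$ and labeled by its membership in $L_t$. A *membership query* returns the label of a word chosen by the learner. We write $\ell$ for the length of the longest example drawn. The *occurring probability* of a rule is the probability that a word drawn from $D$ lies in $L_t$ and uses that rule in its derivation. The least of these probabilities is denoted by $d$.

**Definition 1** Let $r>1$. The distribution $D$ is *$r$-continuous* for $G_t$ if $d>0$ and, for every occurring probability $p>d$, some rule has an occurring probability $p'$ with $p/r<p'<p$. □

The case $r=2$ is the continuous occurrence of [10].

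**Definition 2** An *$(r,\varepsilon,\delta)$-learner* is a randomized algorithm that is told $n$ and uses examples and membership queries. For every minimum SDG $G_t$ of size $n$ and every $D$ that is $r$-continuous for $G_t$, it must, with probability at least $1-\delta$, halt with a hypothesis $L_h$ such that $D(L_h\Delta L_t)\le\varepsilon$. For an *exact $(r,\delta)$-learner*, the last condition is $L_h=L_t$. □

The definition restricts neither the running time, nor the length of queries, nor the form of hypotheses. Minimality is not promised in [10], and adding this promise makes a lower bound stronger.

## 3 Learning algorithms based on a representative sample

This section collects the upper bounds with which our lower bound will be compared. They are simple consequences of earlier work, and Sections 4 and 5 use them only for that comparison. A finite set $Q\subseteq L(G)$ is a *representative sample* (RS) of $G$ if every rule of $G$ is used by some word of $Q$.

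**Theorem 3 (Tajima et al.[11], Theorem 6)** Given membership queries and an RS $Q$ of an SDG $G_t$, an algorithm finds an SDG for $L_t$ in time polynomial in the size of $G_t$, $|\Sigma|$ and the total length of $Q$. □

We call this algorithm the *RS learner*. When we run it on a set that may not be an RS, we stop it at its time bound and take an arbitrary fixed SDG if it has returned none. By the union bound, $\lceil d^{-1}\ln(n/\delta)\rceil$ examples contain an RS with probability at least $1-\delta$. If $d=1$, one example is enough.

**Proposition 4** There is an exact $(r,\delta)$-learner whose number of queries is polynomial in $r^n$, $n$, $|\Sigma|$, $\ell$ and $\log(1/\delta)$.

Proof : Let $\mu=D(L_t)>0$. Some rule has probability at least $\mu/n$, and there are at most $n$ distinct rule probabilities. Hence $d/\mu\ge 1/(nr^{n-1})$. Draw examples until $\lceil nr^{n-1}\ln(n/\delta)\rceil$ of them are positive, and give these to the RS learner. □

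The next learner is essentially Algorithm2 of [10] without its failure exit. Its test is due to Angluin[2].

**Proposition 5** There is a learner, told $n$ but not $d$, whose error is at most $\varepsilon$ with probability at least $1-\delta$ under every distribution with $d>0$. If $d=1$, it uses $2+\lceil\varepsilon^{-1}\ln(2/\delta)\rceil$ examples and a number of queries polynomial in $n$, $|\Sigma|$ and $\ell$.

Proof : In round $i=1,2,\dots$, draw $2^i$ examples and run the RS learner on the positive ones. Output the result if it agrees with $\lceil\varepsilon^{-1}\ln(2^i/\delta)\rceil$ fresh examples. Round $i$ outputs a hypothesis of error greater than $\varepsilon$ with probability at most $\delta2^{-i}$. The learner halts with probability 1 if $d>0$, and it halts in round 1 if $d=1$. □

An SDG is *right-linear* if $|\beta|\le1$ in every rule. For such targets the minimum size does take the place of $d$, by an argument that follows Angluin[1].

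**Proposition 6** Suppose that $G_t$ is promised to be a minimum SDG and right-linear. A learner told only $n$ can identify $L_t$ exactly under every distribution with $d>0$. With probability at least $1-\delta$, it uses at most $m=\lceil d^{-1}\ln(n/\delta)\rceil$ examples and time polynomial in $m$, $n$, $|\Sigma|$ and $\ell$.

Proof : It suffices to decide, after each example, whether the set $Q$ of positive examples is an RS. By minimality, distinct nonterminals generate distinct languages. So the rules correspond bijectively to the pairs $(x^{-1}L_t,c)$ such that $xc$ is a prefix of a word of $L_t$.

Let $U$ and $V$ be the sets of prefixes and suffixes of words of $Q$. Write $x\approx x'$ if $xv$ and $x'v$ have the same label for all $v\in V$. While there are $x\approx x'$ in $U$, $c\in\Sigma$ and $v\in V$ such that $xcv$ and $x'cv$ have different labels, add $cv$ to $V$. This happens at most $|U|$ times. Then count the pairs $([x]_\approx,c)$ with $xc\in U$.

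The count is at most the number of rules used by $Q$, so a count of $n$ proves that $Q$ is an RS. Conversely, suppose that $Q$ is an RS. Every nonempty quotient of $L_t$ then equals $x^{-1}L_t$ for some $x\in U$, and so it meets $V$. Hence $\approx$ is a right congruence on $\Sigma^*$. Since $\sigma\in V$, it coincides with equality of quotients, and the count is $n$. □

## 4 A family of minimum grammars

Our language is naturally described by a rule with three nonterminals. An SDG must let one nonterminal stand for two of them. That nonterminal faces the same problem in its own rule, and it may pass the problem to its left or to its right child. After $k$ free choices, some nonterminal is responsible for just one of $2^k$ positions in a tree. We change its rule.

Fix $k\ge2$, $n=4k+4$ and $\Sigma=\{a,b\}$. A *tree* is either the word $b$ (a leaf) or a word $at_0t_1$ with trees $t_0,t_1$ (an internal node with two subtrees). Nodes have *addresses* in $\{0,1\}^*$: the root is $\sigma$, and the children of $u$ are $u0$ and $u1$. A *list* is a word $t_1\cdots t_mb$, where $m\ge0$ and each $t_j$ is a tree other than $b$. The set of trees is prefix-free, so a list determines its trees. We define the following languages.

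- $L$ is the set of lists in which every internal node has an address of length at most $k$.
- For $z=z_1\cdots z_k\in\{0,1\}^k$, $L_z$ is the set of lists in which every internal node has an address of length at most $k$ or the address $z0$.

**Lemma 7** We have $L\subsetneq L_z$ for every $z$, and the $2^k$ sets $L_z\setminus L$ are pairwise disjoint.

Proof : The strict inclusion is immediate. A word of $L_z\setminus L$ has an internal node at $z0$, which $L_{z'}$ forbids for $z'\ne z$. □

All our grammars contain the $2k+1$ rules
$$T_i\to aT_{i+1}T_{i+1}\mid b\quad(1\le i\le k),\qquad T_{k+1}\to b.$$
Adding $S\to aT_1T_1S\mid b$ gives a wide grammar $\Gamma$ for $L$. A wide grammar $\Gamma_z$ for $L_z$ is obtained by adding the following rules instead.

$$
\begin{array}{ll}
S\to aZ_1T_1S\mid b & \text{if } z_1=0,\\
S\to aT_1Z_1S\mid b & \text{if } z_1=1,\\
Z_i\to aZ_{i+1}T_{i+1}\mid b & \text{if } 1\le i<k,\ z_{i+1}=0,\\
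Z_i\to aT_{i+1}Z_{i+1}\mid b & \text{if } 1\le i<k,\ z_{i+1}=1,\\
Z_k\to aT_kT_{k+1}\mid b. &
\end{array}
$$

Here $Z_i$ generates the subtree at address $z_1\cdots z_i$. The grammar $\Gamma_z$ has $4k+3$ rules.

Next we give SDGs for these languages, with start symbol $A_0$. Put $F_0=A_0$. For $1\le i\le k$, put $F_i=T_i$ if $z_i=0$, and $F_i=F_{i-1}$ if $z_i=1$. The SDG $G_z$ consists of the rules of the $T_i$ and the following rules.

$$
\begin{array}{ll}
A_i\to aA_{i+1}F_i & \text{if } 0\le i<k,\ z_{i+1}=0,\\
A_i\to aT_{i+1}A_{i+1} & \text{if } 0\le i<k,\ z_{i+1}=1,\\
A_k\to aT_kA_{k+1}, &\\
A_0\to b, &\\
A_i\to bF_i & \text{for } 1\le i\le k,\\
A_{k+1}\to bF_k. &
\end{array}
$$

Read $A_0$ as $S$, read $A_i$ as $Z_iF_i$ for $1\le i\le k$, and read $A_{k+1}$ as $T_{k+1}F_k$. Then the leftmost derivations of $G_z$ and $\Gamma_z$ correspond step by step, so $L(G_z)=L_z$.

Let $G$ be $G_{1^k}$ with the $a$-rule of $A_k$ replaced by $A_k\to aT_{k+1}A_{k+1}$. This forbids the extra internal node, so $L(G)=L$. Each of $G$ and $G_z$ has $n$ rules. We record how they derive a list, where $z=1^k$ in the case of $G$.

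> (∗) The roots and the final $b$ are expanded from $A_0$. For $1\le i\le k$, the nonterminal $A_i$ expands exactly the nodes with address $z_1\cdots z_i$, and all other nodes of depth $i$ are expanded from $T_i$.

To prove minimality we use a standard splitting property. It goes back to Korenjak and Hopcroft[8] and underlies the prime normal form of Bastien et al.[4].

**Lemma 8** Let $K,K',J,J'$ be nonempty prefix-free languages. If $KK'=JJ'$ and $\|K\|=\|J\|$, then $K=J$ and $K'=J'$.

Proof : We have $\|K'\|=\|J'\|$. Every $u\in K$ is comparable in the prefix order with some $v\in J$. If $u$ is a proper prefix of $v$, then $K'=u^{-1}(KK')=(u^{-1}J)J'$. This gives $\|K'\|>\|J'\|$, a contradiction. Symmetrically, $v$ is not a proper prefix of $u$. So $K\subseteq J$, and likewise $J\subseteq K$. Taking the quotient by any $u\in K$ gives $K'=J'$. □

**Theorem 9** The SDG $G$ and all the SDGs $G_z$ are minimum.

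Proof : Let $W$ be $\Gamma$ or $\Gamma_z$. Distinct nonterminals of $W$ generate distinct languages. Indeed, only $S$ generates an infinite language, and $T_i$ generates exactly the trees of height at most $k+1-i$. The greatest height of a tree generated by $Z_i$ is $k+2-i$, but $Z_i$ does not generate all trees of that height.

Every nonterminal of $W$ derives $b$, so $\|L_W(\alpha)\|=|\alpha|$. Lemma 8 therefore has two consequences. First, $L_W(\alpha)$ determines $\alpha$. Second, every factorization of $L_W(\alpha)$ into two prefix-free languages comes from cutting the string $\alpha$.

Let $H$ be any SDG for $L(W)$. We claim that every nonterminal $B$ of $H$ satisfies $L_H(B)=L_W(\varphi(B))$ for a unique nonempty string $\varphi(B)$ of nonterminals of $W$. For the start symbol, this string is $S$. Suppose that $\varphi(B)=X\alpha$. Then $B$ has a $c$-rule if and only if $X$ has one. If these rules are $B\to c\beta$ and $X\to c\gamma$, then $L_H(\beta)=L_W(\gamma\alpha)$. Hence $\varphi$ is defined on the symbols of $\beta$, and, extending it to strings,
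$$\varphi(\beta)=\gamma\alpha.\tag{1}$$
Every nonterminal of $H$ is reachable, so the claim follows.

Call the first symbol of $\varphi(B)$ the *head* of $B$, and call $B$ *long* if $|\varphi(B)|\ge2$. Each nonterminal has as many rules as its head. By (1), whenever $W$ has a leftmost derivation of $x\alpha$ with $x\in\Sigma^*$ and $\alpha$ a string of nonterminals, $H$ has one of some $x\beta$ with $\varphi(\beta)=\alpha$. We make three observations.

(i) *Every nonterminal of $W$ is a head.* It is the first symbol of some such $\alpha$.

(ii) *Let $B$ be long or the start symbol, and let its head have an $a$-rule whose first two nonterminals are $Y,Y'$. Then some long nonterminal has head $Y$ or $Y'$.* In (1), the string $\gamma\alpha$ begins with $YY'$ and has length at least 3, while $|\beta|\le2$. If the first symbol of $\beta$ is not long, then the second is long and has head $Y'$.

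(iii) *Suppose that a right-hand side of $W$ begins with $aT_iT_i$ and that a long nonterminal $B$ has head $T_i$. Then at least two nonterminals have head $T_i$.* Assume that $B$ is the only one. Some derivable $\alpha$ begins with $T_iT_i$, and the corresponding $\beta$ begins with $B$. So $\varphi(B)=T_iT_i\alpha'$ for some $\alpha'$. By (1), the rule $B\to b\beta'$ has $\varphi(\beta')=T_i\alpha'$. The first symbol of $\beta'$ has head $T_i$ and a shorter image than $B$, a contradiction.

Let $W=\Gamma$. By (ii) and induction, each of $T_1,\dots,T_{k+1}$ is the head of a long nonterminal. By (iii), each is the head of two nonterminals. Together with the start symbol, $H$ has at least $2+2(2k+1)=n$ rules.

Let $W=\Gamma_z$. Apply (ii) repeatedly, beginning with the start symbol. The rules of the $T_i$ and $Z_i$ contain no recursion, and only $T_{k+1}$ has no $a$-rule. So we reach a long nonterminal with head $T_{k+1}$. By (iii), two nonterminals have this head. By (i), $H$ then has at least one rule more than $\Gamma_z$, that is, at least $n$ rules. □

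Lemma 7 shows that the polynomial test suites of [6,12] have no counterpart for the minimum grammar $G$.

**Corollary 10** Any set of words that distinguishes $L$ from every other language having an SDG of size at most $n$ contains at least $2^{n/4-1}$ words. □

## 5 A lower bound without the minimum occurring probability

We now construct one distribution that has $d=1$ for $G$ and is also continuous for exponentially many of the $G_z$. Fix $1<r\le2$, and put
$$s=\left\lceil\frac1{r-1}\right\rceil,\qquad q=2^{\lceil (k-1)/s\rceil-1}.$$
For $r=2$ we have $q=2^{n/4-3}$. In general $s\le2/(r-1)$ and $r-1\ge\ln r$. Hence $2^{1/s}\ge r^{(\ln2)/2}\ge r^{1/3}$, and
$$q\ge\tfrac12\,r^{(n-8)/12}.\tag{2}$$

Call the positions $2,2+s,2+2s,\dots$ that are at most $k$ *free*. Let $C$ be the set of $z\in\{0,1\}^k$ that are 0 at all other positions. Then $|C|=2q$, and every member of $C$ begins with 0. We write $\mathrm{Pre}(u)$ for the set of prefixes of $u$, including $\sigma$ and $u$.

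Choose $y\in C$ and $e\in\{0,\dots,s-1\}$ uniformly and independently. Let $R(y,e)$ consist of those prefixes of members of $C$ that become a prefix of $y$ when at most $e$ final bits are deleted. This set is prefix-closed and contains $\mathrm{Pre}(y)$. It has at most two addresses of each length, since $e$ consecutive positions include at most one free position. With an independent copy $(y',e')$, put
$$R=\mathrm{Pre}(1^k)\cup R(y,e)\cup R(y',e').$$
For $r=2$, this is the rightmost path together with two random paths through the left child of the root.

**Lemma 11** Let $z\in C$, and let $\pi_i$ be the probability that $z_1\cdots z_i\in R$. Then $\pi_1=1$, and $\pi_{i-1}/r<\pi_i<\pi_{i-1}$ for $2\le i\le k$.

Proof : Let $p_i$ be the probability that $z_1\cdots z_i\in R(y,e)$. Then $p_1=1$. For $i\ge2$, write $i=1+js+h$ with $j\ge0$ and $1\le h\le s$. There are $j+1$ free positions up to $i$, and the last is $i-h+1$. The event holds if and only if $y$ agrees with $z$ at the first $j$ of them, and either it agrees at the last one or $e\ge h$. Thus
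$$p_i=2^{-j}\left(\frac12+\frac{s-h}{2s}\right)=2^{-j}\,\frac{2s-h}{2s}.$$
The same expression with $h-1$ in place of $h$ gives $p_{i-1}$, also when $h=1$. Therefore
$$1<\frac{p_{i-1}}{p_i}=1+\frac1{2s-h}\le1+\frac1s\le r.$$
Since $z_1=0$, we have $\pi_i=p_i(2-p_i)$. On $(0,1]$, the function $x(2-x)$ is strictly increasing and $2-x$ is strictly decreasing. Hence $1<\pi_{i-1}/\pi_i<p_{i-1}/p_i\le r$. □

For an address $u$, let $t(u)$ be the tree whose set of internal nodes is $\mathrm{Pre}(u)$. For a finite nonempty prefix-closed set $I$ of addresses, let $w(I)$ be the list of the trees $t(u)$, $u\in I$, in lexicographic order of $u$. It has the following property.

> (∗∗) An address is internal in some tree of $w(I)$ if and only if it belongs to $I$. Every $u\in I$ other than $\sigma$ also occurs as a leaf, namely in $t(v)$ for the parent $v$ of $u$.

Let $D$ be the distribution of $w(R)$. Its words belong to $L$ and have length at most $(5k+1)(2k+3)+1\le n^2$. For $z\in C$, let
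$$w_z=w\bigl(\mathrm{Pre}(1^k)\cup\mathrm{Pre}(z0)\bigr)\in L_z\setminus L.$$
For $0\le\eta<1$, let $D_{z,\eta}$ return $w_z$ with probability $\eta$, and a word drawn from $D$ otherwise. In particular $D_{z,0}=D$.

**Lemma 12** Under $D$, every rule of $G$ has occurring probability 1. For every $z\in C$ and $0\le\eta<1$, the distribution $D_{z,\eta}$ is $r$-continuous both for $G$ and for $G_z$.

Proof : We use (∗) and (∗∗) throughout. Consider the derivation of $w(R)$ in $G$. The prefixes of $1^k$ and the final $b$ use both rules of each of $A_0,\dots,A_k$. The nonempty prefixes of $y$ use both rules of each of $T_1,\dots,T_k$. The nonterminals $A_{k+1}$ and $T_{k+1}$ have one rule each and occur in the $a$-rule of $A_k$. So every rule is used. Since $w_z\notin L$, all rules of $G$ have probability $1-\eta$ under $D_{z,\eta}$, which is therefore $r$-continuous for $G$.

Now consider $G_z$ under $D$. Since $z_1=0$, the prefixes of $1^k$ and the final $b$ use all rules of $A_0,T_1,\dots,T_k$, and hence also the rule of $T_{k+1}$. These rules have probability 1. For $1\le i\le k$, the $a$-rule of $A_i$ has probability $\pi_i$, and its $b$-rule has probability at least $\pi_i$. The rule of $A_{k+1}$ has probability $\pi_k$.

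The same reasoning shows that $w_z$ uses every rule of $G_z$. Passing to $D_{z,\eta}$ therefore changes each probability $x$ to $f(x)=(1-\eta)x+\eta$. The function $f$ is strictly increasing and $f(x)/x$ is nonincreasing. By Lemma 11, the values
$$1=f(\pi_1)>f(\pi_2)>\dots>f(\pi_k)>0$$
have consecutive ratios less than $r$. They are all occurring probabilities, and the last is the minimum. Any larger occurring probability $p$ satisfies $f(\pi_i)<p\le f(\pi_{i-1})$ for some $i$, and then $p/r<f(\pi_i)<p$. □

Thus the same examples display all rules of $G$ at once, but display the rules of $G_z$ only gradually. The learner cannot observe which is happening. The final step combines the argument of Angluin[3] for languages with disjoint differences and the rare-point argument of Blumer et al.[5].

**Theorem 13** Let $1<r\le2$ and $0<\delta\le1/8$, and let $n\ge12$ be divisible by 4. There are a minimum SDG $G$ of size $n$ over $\{a,b\}$ and a distribution $D$ on words of length at most $n^2$, with $d=1$, such that the following hold. Here $q\ge\frac12r^{(n-8)/12}$ is as defined above, and $q=2^{n/4-3}$ for $r=2$.

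1. An exact $(r,\delta)$-learner run on $G$ and $D$ halts within $q$ membership queries with probability at most $1/2$. This holds however many examples it draws, and even if it is told the distribution.
2. For $0<\varepsilon\le1/4$, an $(r,\varepsilon,\delta)$-learner run on $G$ and $D$ halts within $q$ membership queries and $\frac1{4\varepsilon}\ln\frac1{8\delta}$ examples with probability at most $1/2$.

Proof : Take $G$ and $D$ as constructed. For part 1, put $\eta=0$, $M=\infty$ and $\theta=1$. For part 2, put $\eta=2\varepsilon$, $M=\lfloor\frac1{4\varepsilon}\ln\frac1{8\delta}\rfloor$ and $\theta=(1-\eta)^M$. Since $1-\eta\ge\exp(-2\eta)$ for $0\le\eta\le1/2$, we have $\theta\ge8\delta$ in both cases.

In the run on $G$ and $D$, let $E$ be the event that the learner halts within $q$ queries and $M$ examples. For $z\in C$, let $E_z\subseteq E$ be the event that, in addition, no query lies in $L_z\setminus L$. By Lemma 7, every outcome in $E$ belongs to at least $q$ of the $2q$ events $E_z$. So we can fix $z$ with $\Pr(E_z)\ge\Pr(E)/2$. Split $E_z$ into the event $E^+$ that the hypothesis contains $w_z$ and the event $E^-$ that it does not.

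Consider two further runs under $D_{z,\eta}$, one with target $G$ and one with target $G_z$. By Theorem 9 and Lemma 12, both satisfy the promise of Definition 2 with the same $n$. Couple them with the original run by using the same random bits and the same sequence of words, except that each word is independently replaced by $w_z$ with probability $\eta$.

With probability $\theta$, independently of the original run, none of the first $M$ words is replaced. Words drawn from $D$ are positive for both targets, and the targets agree outside $L_z\setminus L$. Hence, if $E_z$ holds and none of these words is replaced, the three runs are identical. In part 1 they also have the same distribution $D$, so telling it to the learner changes nothing.

A hypothesis containing $w_z$ fails for the target $G$, and one omitting $w_z$ fails for the target $G_z$. In part 1 it is a wrong language, and in part 2 its error is at least $2\varepsilon$. Thus $\theta\Pr(E^+)\le\delta$ and $\theta\Pr(E^-)\le\delta$. It follows that
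$$\Pr(E)\le2\Pr(E_z)\le4\delta/\theta\le1/2.$$
□

For $\delta\le1/16$, Proposition 5 matches the number of examples in part 2 up to a constant factor, and it does not use continuity. Proposition 4 matches part 1 up to polynomial factors and the constant in the exponent. This locates the threshold for the ratio.

**Corollary 14** Let $\Sigma=\{a,b\}$, and let $r(n)\in(1,2]$ be a nonincreasing function whose value is told to the learner. There is an exact $(r(n),1/8)$-learner whose number of membership queries is polynomial in $n$ and $\ell$ if and only if $r(n)=1+O((\log n)/n)$.

Proof : If the condition holds, then $r(n)^n$ is polynomially bounded and Proposition 4 applies. Conversely, suppose that such a learner exists. Since $\ell\le n^2$ in Theorem 13, inequality (2) shows that $r(n)^{(n-8)/12}$ is polynomially bounded on the multiples of 4. So $r(n)-1\le2\ln r(n)=O((\log n)/n)$ for these $n$. Monotonicity extends the bound to all $n$. □

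## 6 Conclusions

We have shown that continuous occurrence cannot replace knowledge of the minimum occurring probability in exact learning. Withholding that number raises the cost of one fixed instance from one example and polynomially many queries to $2^{\Omega(n)}$ queries, even when the minimum size of a grammar is known. For right-linear minimum grammars there is no such increase.

We do not claim that the PAC statement of Theorem 5 in [10] is false, since our bound permits a polynomial dependence on $1/\varepsilon$. Our result shows that it cannot be strengthened to exact identification, and that the examples spent on testing a hypothesis cannot be saved. Minimality refers throughout to the number of rules in the normal form of [10]. We make no claim about learners that are told the minimum size of a wide grammar. The best constant in the exponent of $r^{\Theta(n)}$ remains open.
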